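# A Short Proof of the Learning Rate of Least-Squares $l^q$-Regularized Regression With Non-Identical and Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Guo and Ye obtained a learning rate for kernel least-squares regression with penalty $\lambda\|f\|_K^q$, $1\le q\le2$, when the sample is polynomially $\beta$-mixing and its marginals converge exponentially in the dual of a Hölder space. We give a self-contained elementary proof of their theorem, with the same regularization parameter, exponent and confidence. The sample error is bounded by exchanging blocks with a ghost sample and summing over the integer multiples of one finite net. The penalty absorbs the discretization error. No chaining, contraction principle or concentration theorem is used. The proof covers all $0<q\le2$, and retuning it gives a faster rate when $1\le q<2$ and the regression function lies in the hypothesis space.

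**INDEX TERMS** Regularized regression, $\beta$-mixing, empirical covering number, symmetrization, learning rate.

## I. INTRODUCTION

Let $(X,d)$ be a compact metric space, $Y\subseteq[-M,M]$ a compact set, and $\rho$ a Borel probability measure on $Z=X\times Y$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The regression function $f_\rho(x)=\int_Y y\,d\rho(y|x)$ is to be estimated from a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$. For a measure $\nu$ on $X$, we write $\|\cdot\|_\nu$ for the norm of $L^2_\nu$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$. The algorithm under study is

$$
f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad 0<q\le2. \tag{1}
$$

Its output is truncated by $\pi_M(f)=\max\{-M,\min\{f,M\}\}$.

Steinwart, Hush and Scovel [5] analyzed such penalties for i.i.d. samples. Steinwart and Christmann [6] and Feng [4] studied regularized learning from $\alpha$-mixing samples. Barrera and Gobet [7] transferred deviation inequalities for independent samples to nonstationary $\beta$-mixing ones. Brock and Nagler [8] treated nonstationary weighted risk minimization under sup-norm covering and norm comparison conditions. Guo and Ye [1] analyzed (1) in the following setting.

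*Definition 1:* Let $\sigma_i^j$ be the $\sigma$-algebra generated by $z_i,\dots,z_j$. The process $\{z_i\}$ is polynomially $\beta$-mixing if there are $\beta_0,\gamma>0$ with

$$
\beta(k):=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma_{j+k}^\infty}|P(A|\sigma_1^j)-P(A)|\le\beta_0k^{-\gamma},\qquad k\ge1. \tag{2}
$$

The law $\rho^{(i)}$ of $z_i$ has conditional distributions $\rho(\cdot|x)$, but its marginal $\rho_X^{(i)}$ may depend on $i$. Fix $0<s\le1$, and put $|f|_{C^s}=\sup_{x\ne x'}|f(x)-f(x')|/d(x,x')^s$ and $\|f\|_{C^s}=\|f\|_\infty+|f|_{C^s}$. As in Smale and Zhou [10], it is assumed that for some $C>0$ and $0\le\alpha<1$,

$$
\Big|\int_X f\,d\rho_X^{(i)}-\int_X f\,d\rho_X\Big|\le C\alpha^i\|f\|_{C^s},\qquad f\in C^s(X),\ i\ge1. \tag{3}
$$

The proof in [1] takes its main estimates from [2] and [3]. The hardest is a uniform bound of order $(R^p/n)^{2/(2+p)}$ on a ball of radius $R$, where $n$ is the number of blocks and $p$ is the capacity exponent. The standard route to such a bound combines Talagrand's inequality, localization and chaining; see [9].

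Our aim is to show that the theorem does not need that bound. We take one $\eta$-net of the unit ball and approximate each $f\in\mathcal H_K$ by an integer multiple of a net point. This costs about $\eta(1+\|f\|_K)$, and the penalty pays for it.

The ingredients have earlier sources. Blocking is used as in Yu [11], and exchanges with a ghost sample go back to Vapnik and Chervonenkis [12]. Keeping a negative quadratic term through symmetrization is the idea behind Lee, Bartlett and Williamson [13] and the offset method of Liang, Rakhlin and Sridharan [14]. Lecué and Rigollet [15] and Kanade, Rebeschini and Vaškevičius [16] symmetrize inside an exponential moment, as we do, and then apply contraction, which we avoid. Controlling the norm through the penalty appears in [5] and [6]. The latter paper, which combines sup-norm covers with peeling, is the closest in strategy. What we add is the direct estimate in Lemma 1 and the observation that it suffices for the whole theorem.

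Section II states the theorem and decomposes the error. Section III bounds the parts, Section IV derives the rate, and Section V gives two further consequences.

## II. MAIN RESULT AND ERROR DECOMPOSITION

The remaining hypotheses of [1] are as follows. The kernel satisfies

$$
K(x,x)-2K(x,x')+K(x',x')\le\kappa_s^2\,d(x,x')^{2s}. \tag{4}
$$

The unit ball $B_1$ of $\mathcal H_K$ satisfies, for some $0<p<2$,

$$
\log\mathcal N_2(B_1,\eta)\le c_p\eta^{-p},\qquad\eta>0. \tag{5}
$$

That is, for every finite list $\xi_1,\dots,\xi_n\in X$, the ball has an $\eta$-net of at most $\exp(c_p\eta^{-p})$ elements for the distance $(\frac1n\sum_j|f(\xi_j)-\tilde f(\xi_j)|^2)^{1/2}$. The conditional distributions satisfy

$$
\|\rho(\cdot|x)-\rho(\cdot|x')\|_{(C^s(Y))^*}\le C_\rho\,d(x,x')^s. \tag{6}
$$

Let $\mu_i$ be the positive eigenvalues of the compact operator $L_Kf=\int_XK(\cdot,x)f(x)\,d\rho_X(x)$ on $L^2_{\rho_X}$, with orthonormal eigenfunctions $e_i=\mu_i^{-1}L_Ke_i$. The functions $\sqrt{\mu_i}\,e_i$ are orthonormal in $\mathcal H_K$ [17]. The last hypothesis is $L_K^{-r}f_\rho\in L^2_{\rho_X}$ for some $r>0$, which means

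$$
f_\rho=\sum_i\mu_i^r\,\omega_i\,e_i\ \text{ in }L^2_{\rho_X},\qquad\sum_i\omega_i^2<\infty. \tag{7}
$$

*Theorem 1 (Guo and Ye [1] for $1\le q\le2$):* Assume (2)–(7), and let $0<q\le2$ and $0<\zeta<\gamma/(\gamma+1)$. Put

$$
\theta(r)=\begin{cases}
2r\min\Big\{\dfrac{q}{2rq-2r+2},\ \dfrac{\zeta q}{2rq-2(2r-1)},\ \dfrac{\zeta q}{rq(2+p)+p}\Big\},&0<r<\frac12,\\[3mm]
\min\Big\{\dfrac q{1+q},\ \zeta,\ \dfrac{2\zeta q}{(2+p)q+2p}\Big\},&r\ge\frac12,
\end{cases}
$$

and $\lambda=m^{-\theta(r)/\min\{2r,1\}}$. If $0<\delta<1$ and $m\ge(4\beta_0/\delta)^{1/((\gamma+1)(1-\zeta)-1)}$, then with probability at least $1-\delta$,

$$
\|\pi_M(f_{\mathbf z,\lambda})-f_\rho\|_{\rho_X}^2\le\widetilde D\,m^{-\theta(r)}\log\frac8\delta, \tag{8}
$$

where $\widetilde D$ does not depend on $m$ or $\delta$.

This $\lambda$ is the one selected in the proof in [1]. The additional requirement $m\ge8^{1/\zeta}$ made there is not needed.

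Condition (7) for $r>1/2$ implies (7) for $r=1/2$, and the two formulas for $\theta$ agree at $r=1/2$. **We therefore assume $0<r\le1/2$ in the proof.** Throughout, $0<\lambda\le1$. The symbol $\lesssim$ hides constants depending only on the fixed data, never on $m,\delta,\lambda$ or the parameters $a,\eta,t$ introduced below.

For a bounded function $f$ and $z=(x,y)$, define

$$
\ell_f(z)=(f(x)-y)^2-(f_\rho(x)-y)^2,\qquad g_f=\ell_{\pi_M(f)},\qquad h_f=\pi_M(f)-f_\rho .
$$

Since $\mathbb E(y_i|x_i)=f_\rho(x_i)$, every fixed $f$ satisfies

$$
\mathbb E\,\ell_f(z_i)=\|f-f_\rho\|^2_{\rho_X^{(i)}}. \tag{9}
$$

Write $\hat f=f_{\mathbf z,\lambda}$, $\Omega=\lambda\|\hat f\|_K^q$ and $\nu=\frac1m\sum_{i=1}^m\rho_X^{(i)}$. Comparison with $f=0$ in (1) gives $\Omega\le M^2$. Truncation does not increase the loss, so for every $u\in\mathcal H_K$,

$$
\frac1m\sum_ig_{\hat f}(z_i)+\Omega\le\frac1m\sum_i\ell_u(z_i)+\lambda\|u\|_K^q .
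$$

With $v=u-f_\rho$, this is equivalent to

$$
\|h_{\hat f}\|_{\rho_X}^2+2\Omega\le\mathcal D+\mathcal P+\mathcal S_1+2\mathcal S_2, \tag{10}
$$

where the approximation error, the drift error and the two sample errors are

$$
\begin{aligned}
\mathcal D&=4\|v\|_{\rho_X}^2+2\lambda\|u\|_K^q,\\
\mathcal P&=\big(\|h_{\hat f}\|_{\rho_X}^2-\|h_{\hat f}\|_\nu^2\big)+4\big(\|v\|_\nu^2-\|v\|_{\rho_X}^2\big),\\
\mathcal S_1&=\|h_{\hat f}\|_\nu^2-\frac2m\sum_ig_{\hat f}(z_i),\qquad
\mathcal S_2=\frac1m\sum_i\ell_u(z_i)-2\|v\|_\nu^2 .
\end{aligned}
$$

The penalty on the left of (10) is discarded in [1]. We keep it until the last step.

## III. ESTIMATES FOR THE ERROR TERMS

### A. THE APPROXIMATION ERROR AND THE DRIFT ERROR

From now on, $u$ is the finite sum $\sum_{\mu_i\ge\lambda}\mu_i^r\omega_ie_i$.

*Proposition 1:* Under (7), $\|u\|_K^2\lesssim\lambda^{2r-1}$ and $\mathcal D\lesssim\lambda^{2r}$.

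*Proof:* We have

$$
\|u\|_K^2=\sum_{\mu_i\ge\lambda}\mu_i^{2r-1}\omega_i^2\lesssim\lambda^{2r-1},\qquad
\|v\|_{\rho_X}^2=\sum_{\mu_i<\lambda}\mu_i^{2r}\omega_i^2\lesssim\lambda^{2r}.
$$

Also $\lambda\|u\|_K^q\le\lambda(1+\|u\|_K^2)\lesssim\lambda^{2r}$. ∎

*Proposition 2:* Under (3), (4), (6) and (7), $\mathcal P\lesssim m^{-1}(\|\hat f\|_K+\lambda^{2r-1})$.

*Proof:* The reproducing property and (4) give $\|f\|_{C^s}\lesssim\|f\|_K$. Testing (6) on the function $y\mapsto y$ gives $f_\rho\in C^s(X)$. For $h\in C^s(X)$ we have $\|h^2\|_{C^s}\le2\|h\|_\infty\|h\|_{C^s}$, so averaging (3) over $i$ yields

$$
\big|\|h\|_\nu^2-\|h\|_{\rho_X}^2\big|\lesssim m^{-1}\|h\|_\infty\|h\|_{C^s}. \tag{11}
$$

Truncation is 1-Lipschitz, so $\|h_{\hat f}\|_{C^s}\lesssim1+\|\hat f\|_K$, while $\|h_{\hat f}\|_\infty\le2M$. Moreover $\|v\|_{C^s}^2\lesssim1+\|u\|_K^2\lesssim\lambda^{2r-1}$. Apply (11) to $h_{\hat f}$ and to $v$. ∎

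### B. THE SAMPLE ERROR

Fix an integer $1\le a\le m$ and a number $0<\eta\le1$. Put

$$
b=400M^2a,\qquad B=(\|u\|_\infty+3M)^2,\qquad Q(f)=25Mm\eta\,(1+\|f\|_K).
$$

For a nonempty set $I\subseteq\{1,\dots,m\}$, define

$$
U_I=\sup_{f\in\mathcal H_K}\Big\{\sum_{i\in I}\big(\|h_f\|_{\rho_X^{(i)}}^2-2g_f(z_i)\big)-Q(f)\Big\},\qquad
V_I=\sum_{i\in I}\big(\ell_u(z_i)-2\|v\|_{\rho_X^{(i)}}^2\big).
$$

All suprema over $f$ below are measurable, since $\mathcal H_K$ is separable and the expressions are continuous in $f$. We first treat independent blocks, using the inequality

$$
e^w\le1+w+w^2,\qquad|w|\le1. \tag{12}
$$

*Lemma 1:* Assume (5). Suppose that $I$ is partitioned into blocks $J$ of size at most $a$, that the vectors $(z_i)_{i\in J}$ are independent, and that $z_i$ has law $\rho^{(i)}$. Then

$$
\mathbb E\,e^{V_I/(aB)}\le1,\qquad\mathbb E\,e^{U_I/b}\le\frac{400M}{\eta}\exp(c_p\eta^{-p}). \tag{13}
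$$

*Proof:* We have $|\ell_u|=|v|\,|u+f_\rho-2y|\le\sqrt B\,|v|\le B$. For a block $J$, let $G=(aB)^{-1}\sum_{i\in J}\ell_u(z_i)$. Then $|G|\le1$, and $\mathbb EG^2\le\mathbb EG$ by Cauchy–Schwarz and (9). Hence $\mathbb Ee^G\le1+2\mathbb EG\le e^{2\mathbb EG}$. Multiplying over the blocks proves the first bound.

For the second, set

$$
W_f(z,z')=2g_f(z')-2g_f(z)-h_f(x')^2 .
$$

Note that $|h_f|\le2M$ and $|g_f|\le4M|h_f|$, and that $g_f(z)$ and $h_f(x)^2$ are $4M$-Lipschitz functions of the value $f(x)$. Therefore

$$
W_f(z,z')+W_f(z',z)=-h_f(x)^2-h_f(x')^2, \tag{14}
$$

$$
|W_f(z,z')|\le10M\big(|h_f(x)|+|h_f(x')|\big), \tag{15}
$$

$$
|W_f(z,z')-W_{\tilde f}(z,z')|\le12M\big(|f-\tilde f|(x)+|f-\tilde f|(x')\big). \tag{16}
$$

*Step 1: exchanging blocks.* Let $(z_i')_{i\in I}$ be an independent copy of $(z_i)_{i\in I}$. By (9), the mean of $W_f(z_i,z_i')$ over $z_i'$ is the $i$th summand in $U_I$. Toss an independent fair coin for each block, and on heads exchange $z_i$ and $z_i'$ throughout that block. This preserves the joint law of the two samples. Let $T_f$ be the value of $\sum_{i\in I}W_f(z_i,z_i')$ after the exchanges. By Jensen's inequality,

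$$
\mathbb E\,e^{U_I/b}\le\mathbb E\sup_fe^{(T_f-Q(f))/b}. \tag{17}
$$

Now fix both samples, and let $\mathbb E_c$ denote the average over the coins.

*Step 2: one function.* A block $J$ contributes to $T_f/b$ one of two equally likely values $w_+,w_-$. Put $S=\sum_{i\in J}(h_f(x_i)^2+h_f(x_i')^2)$. By (14), (15) and Cauchy–Schwarz,

$$
w_++w_-=-\frac Sb,\qquad|w_\pm|\le\frac{40M^2a}{b}<1,\qquad w_\pm^2\le\frac{200M^2aS}{b^2}=\frac S{2b}.
$$

Thus (12) gives $\frac12(e^{w_+}+e^{w_-})\le1$. Multiplying over the blocks,

$$
\mathbb E_c\,e^{T_f/b}\le1\qquad\text{for every }f. \tag{18}
$$

*Step 3: multiples of one net.* Use (5) to choose an $\eta$-net $F$ of $B_1$ for the $2|I|$ points $x_i,x_i'$. This net does not depend on the coins. Given $f\in\mathcal H_K$, let $k=\lfloor\|f\|_K\rfloor+1$ and choose $\phi\in F$ within distance $\eta$ of $f/k$. By Cauchy–Schwarz,

$$
\sum_{i\in I}\big(|f-k\phi|(x_i)+|f-k\phi|(x_i')\big)\le2mk\eta .
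$$

So (16) gives $T_f\le T_{k\phi}+24Mmk\eta$, whereas $Q(f)\ge25Mmk\eta$. Using (18) and $a\le m$, we obtain

$$
\mathbb E_c\sup_fe^{(T_f-Q(f))/b}
\le\sum_{\phi\in F}\sum_{k\ge1}e^{-Mmk\eta/b}\,\mathbb E_c\,e^{T_{k\phi}/b}
\le|F|\sum_{k\ge1}e^{-k\eta/(400M)}
\le\frac{400M}\eta\exp(c_p\eta^{-p}).
$$

This holds for every pair of samples, so (17) completes the proof. ∎

*Proposition 3:* Assume (2), (5) and (7), and let $t\ge1$. With probability at least $1-4e^{-t}-(m/a)\beta(a)$,

$$
\mathcal S_1\lesssim\eta(1+\|\hat f\|_K)+\frac am(\eta^{-p}+t),\qquad
\mathcal S_2\lesssim\frac am\,\lambda^{2r-1}t .
$$

*Proof:* Cut $\{1,\dots,m\}$ into $\lceil m/a\rceil$ consecutive blocks of length $a$, the last possibly shorter. Let $I$ be the union of the odd-numbered blocks or of the even-numbered blocks, omitting an empty union. Let $n_I$ be its number of blocks. If these blocks were independent, Lemma 1 and Markov's inequality would give

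$$
U_I\le b\Big(c_p\eta^{-p}+\log\frac{400M}\eta+t\Big),\qquad V_I\le aBt, \tag{19}
$$

except with probability $2e^{-t}$.

To remove the independence assumption, let $\xi$ be a $\sigma_1^j$-measurable and $\xi'$ a $\sigma_{j+a}^\infty$-measurable vector. Their joint law and the product of their laws differ by at most $\beta(a)$ on every measurable set. Indeed, on a finite union $\bigcup_kA_k\times A_k'$ with disjoint $A_k$, the difference is

$$
\mathbb E\sum_k\mathbf 1_{\{\xi\in A_k\}}\big(P(\xi'\in A_k'|\sigma_1^j)-P(\xi'\in A_k')\big),
$$

which is at most $\beta(a)$ in absolute value. Such unions form an algebra generating the product $\sigma$-algebra, so the bound extends to all measurable sets.

Detaching the blocks of $I$ one at a time, starting from the last, shows that (19) fails for the actual sample with probability at most $2e^{-t}+(n_I-1)\beta(a)$. The numbers $n_I-1$ sum to at most $m/a$. Finally,

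$$
m\mathcal S_1\le\sum_I\big(U_I+Q(\hat f)\big),\qquad m\mathcal S_2=\sum_IV_I .
$$

The claim follows from (19), since $\log(1/\eta)\le\eta^{-p}/p$ and $B\lesssim1+\|u\|_K^2\lesssim\lambda^{2r-1}$. ∎

## IV. DERIVATION OF THE LEARNING RATE

*Proof of Theorem 1:* Take $a=\lceil m^{1-\zeta}\rceil$ and $t=\log(8/\delta)$. Then $a/m\le2m^{-\zeta}$, and the hypothesis on $m$ gives

$$
4e^{-t}+\frac ma\beta(a)\le\frac\delta2+\beta_0m^{1-(\gamma+1)(1-\zeta)}\le\frac{3\delta}4 .
$$

Insert Propositions 1–3 into (10). There is a constant $C_0\ge1$ such that, for any fixed $\lambda,\eta\in(0,1]$, with probability at least $1-\delta$,

$$
\|h_{\hat f}\|_{\rho_X}^2+2\Omega\le C_0\Big\{\lambda^{2r}+\eta+(\eta+m^{-1})\|\hat f\|_K+m^{-\zeta}\big(\eta^{-p}+t\lambda^{2r-1}\big)\Big\}. \tag{20}
$$

Now let $\lambda=m^{-\theta(r)/(2r)}$ and choose

$$
\eta=\lambda^{r+1/q}.
$$

Since $r\le1/2\le1/q$, we have $\eta\le\lambda^{2r}$. The three entries in the minimum defining $\theta(r)$ give, in order,

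$$
m^{-1}\le\lambda^{2r+(2-2r)/q}\le\eta,\qquad
m^{-\zeta}\le\lambda^{2r+2(1-2r)/q}\le\lambda,\qquad
m^{-\zeta}\le\lambda^{2r}\eta^p . \tag{21}
$$

Hence the right side of (20) is $\lesssim t\lambda^{2r}+\eta\|\hat f\|_K$. Because $\Omega\le M^2$ and $1/q\ge1/2$,

$$
\eta\|\hat f\|_K=\lambda^r\Omega^{1/q}\le M^{2/q-1}\lambda^r\sqrt\Omega .
$$

Consequently, for some constant $C_1$,

$$
\|h_{\hat f}\|_{\rho_X}^2+2\Omega\le C_1t\lambda^{2r}+C_1\lambda^r\sqrt\Omega\le\Big(C_1+\frac{C_1^2}8\Big)t\lambda^{2r}+2\Omega .
$$

Cancelling $2\Omega$ and substituting $\lambda^{2r}=m^{-\theta(r)}$ proves (8). ∎

## V. CONCLUSION AND FURTHER REMARKS

The theorem of [1] follows from one exchange of blocks, one net and a geometric series, provided the penalty is kept in the error decomposition. The same estimate (20) has two further consequences.

First, for i.i.d. samples we may take $a=1$ and $\zeta=1$. Then $\beta(1)=0$ and $\mathcal P=0$, so the term $m^{-1}\|\hat f\|_K$ disappears and the first condition in (21) is unnecessary. This recovers the i.i.d. bound [1, (34)].

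Second, a different $\lambda$ improves the rate.

*Corollary 1:* In Theorem 1, let $1\le q\le2$ and $r\ge1/2$, and take $\lambda=m^{-\zeta/(1+p)}$ instead. Then (8) holds with the exponent $\zeta/(1+p)$.

*Proof:* Use (20) with $r=1/2$ and $\eta=\lambda/C_0$. If $m^{1-\zeta}\ge C_0$, then $m^{-1}\le\eta$, and so

$$
C_0(\eta+m^{-1})\|\hat f\|_K\le2\lambda\|\hat f\|_K\le2\lambda+2\Omega .
$$

The other terms are $\lesssim t\lambda$, because $m^{-\zeta}=\lambda^{1+p}$. For the finitely many remaining $m$, use $\|h_{\hat f}\|_{\rho_X}^2\le4M^2$. ∎

For $r\ge1/2$ we have $\theta(r)\le\zeta/(1+p/2+p/q)$, so the new exponent is strictly larger whenever $q<2$. It does not depend on $q$, in line with the i.i.d. findings of [5]. We do not claim that it is optimal.
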